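# Locality of Gaussian Kernel Machines under Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel machine is fitted by one global optimization, and it has been unclear how far the influence of a training point can travel through that optimization. We answer this question for the Gaussian kernel of bandwidth $h$. For every convex loss, every data set and every dimension, deleting the points farther than $R$ from a query changes the prediction by at most $\exp\{-(R/2h)^{2/3}\}$, times a polynomial in the sample size and the scale of the loss. The exponent $2/3$ cannot be improved. It follows that unmodified kernel logistic, quantile and ridge regression attain, up to logarithms, the minimax sup-norm rate over Hölder classes, and that the logistic and ridge classifiers attain the fast rates of Audibert and Tsybakov. It also follows that in fixed dimension these machines, and the support vector machine, can be trained to high accuracy in nearly linear time at any bandwidth.

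## 1. Introduction

Support vector machines (SVMs), kernel logistic regression and Gaussian process regression are most often run with the Gaussian kernel. The fitted function is a sum of bumps $\sum_i a_ik_h(\cdot,x_i)$, and only the bumps near a query $z$ contribute much to the prediction there. These methods are therefore commonly called *local* and grouped with nearest neighbours.

That description overlooks the coefficients. A training point moves the coefficients of its neighbours, which move those of their neighbours, and so on. The coupling is strong: under the usual tuning, the condition number of the problem is about the number of points within one bandwidth, which is a power of the sample size. For the hinge or pinball loss there is not even a linear system to invert. The question we consider is whether the prediction at $z$ is nevertheless determined by the data near $z$, and within what radius.

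Much of the theory of local averaging rests on this property, which gives error bounds at individual points. Those bounds lead to sup-norm rates, to the fastest classification rates, and to guarantees under a shifted test distribution. For kernel machines with general losses, the available theory mainly controls integrated error.

Our main result (Theorem 1) is that a radius of order $h\log^{3/2}n$ determines the prediction to any polynomial accuracy, whatever the positions of the points. This order is necessary (Proposition 2). We deduce pointwise error bounds for every design distribution (Theorems 3 and 5) and a nearly linear training time (Theorem 6). The main difficulty is to avoid any polynomial dependence of the radius on the condition number. We do so with an exponentially decaying weight under which the kernel stays positive definite up to a negligible error.

### 1.1 Background and Related Work

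Bengio, Delalleau and Le Roux [3] study Gaussian machines as local methods on the basis of the kernel expansion. The closest result on the training step is that of Zakai and Ritov [30]. They show that every consistent method, including the SVM, is asymptotically localizable in an averaged sense, but their argument gives no explicit radius or rate. Localized SVMs [21] impose locality by changing the estimator.

More is known for the square loss. Equivalent kernels describe the fit under dense and regular designs [24, 25]. In spatial statistics locality is called the *screening effect*, and noiseless prediction with the Gaussian covariance is a standard example of its failure (see [26]). Exponential screening is proved in [23] for Green's functions of elliptic operators on evenly spread points. General bounds on the inverses of band matrices [8] allow arbitrary points, but their decay length grows as the square root of the condition number. Our proof uses conjugation by exponential weights, an idea of Combes and Thomas [7].

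Rates in integrated risk for Gaussian machines are given in [11, 17, 19]. Converting them by calibration inequalities gives the classification exponent $\frac{2\beta(1+\alpha)}{(2\beta+d)(2+\alpha)}$ for smooth losses [20], where $\beta$ is the smoothness and $\alpha$ the margin exponent. That bound needs no density assumption. Under the strong density assumption, the minimax exponent is larger by a factor $1+\alpha/2$, and local polynomials attain it [1]. Stronger norms have been studied for the square loss [10, 12, 18, 29, 31], and we claim no priority for that loss under a well-behaved design density. To our knowledge, the results below are new for general convex losses and for arbitrary designs.

On the computational side, the fast Gauss transform [15] multiplies by the kernel matrix in nearly linear time in fixed dimension, but it does not solve the training problem. Almost linear training of Gaussian SVMs is known when the whole data set is only a few bandwidths wide [16]. Under the strong exponential time hypothesis, high-accuracy training needs time $n^{2-o(1)}$ when $d=\omega(\log n)$ [2].

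### 1.2 Paper Outline

Section 2 gives the setup and Section 3 the results. Section 4 relates our measure of local data to the mass of balls. Section 5 contains the main proofs, and the appendices contain the rest.

## 2. Problem Setup and Notation

We write $|\cdot|$ for the Euclidean norm and $B(z,r)$ for the closed $\ell_\infty$ ball. Let $k_h(x,x')=\exp(-|x-x'|^2/2h^2)$, and let $(\mathcal H_h,\|\cdot\|)$ be its reproducing kernel Hilbert space on $\mathbb R^d$.

**Definition 1.** Let $x_1,\dots,x_n\in\mathbb R^d$, and let $\ell_1,\dots,\ell_n:\mathbb R\to[0,\infty)$ be convex. The **machine trained on** $I\subset[n]$ is
$$\hat f_I=\arg\min_{f\in\mathcal H_h}\ \tfrac12\|f\|^2+\sum_{i\in I}\ell_i(f(x_i)),$$
and $\hat f=\hat f_{[n]}$. The **scale** of the problem is $W=\sum_{i=1}^n\max\{\ell_i(1),\ell_i(-1)\}$.

Labels and the regularization parameter are absorbed in the $\ell_i$. For example, the SVM with cost $C$ has $\ell_i(t)=C(1-y_it)_+$ and $W=2Cn$. As in [11, 17, 20], there is no unpenalized intercept.

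### 2.1 Assumptions on the Loss and the Target Function

The rest of this section is needed only for the statistical results. There, $(X_i,Y_i)$ are i.i.d., the marginal $P_X$ has support $S\subset[0,1]^d$, and $\ell_i=\ell(Y_i,\cdot)$ for a fixed nonnegative convex loss. This is the usual regularization $\lambda\asymp1/n$. We write $\hat f_h$ for the machine with bandwidth $h$, and $r(x,t)=\mathbb E[\ell(Y,t)\mid X=x]$.

**Definition 2.** The problem is **locally quadratic** with target $f^*$ and constants $M,\kappa\ge1$ if, for all $x$:

- $|f^*(x)|\le M$;
- $t^2/\kappa\le r(x,f^*(x)+t)-r(x,f^*(x))\le\kappa t^2$ whenever $|t|\le2$;
- $\Gamma=\max_\pm\ell(Y,\pm(M+3))$ satisfies $\mathbb E[e^{\Gamma/\kappa}\mid X=x]\le2$.

We assume this in all statistical statements. It holds for the square loss with a bounded regression function and sub-Gaussian noise, and for the logistic loss with bounded log-odds. It holds for the pinball loss when the responses are sub-exponential and their conditional density is bounded above, and bounded below near the quantile. It does not hold for the hinge loss, which is covered by Theorems 1 and 6 only.

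**Definition 3.** For $\beta>0$, a point $z\in[0,1]^d$ is a **$\beta$-point** if some polynomial $T_z$ of degree less than $\beta$, with coefficients bounded by $M$, satisfies $|f^*(x)-T_z(x-z)|\le M\|x-z\|_\infty^\beta$ on $[0,1]^d$.

If $f^*$ is $\beta$-Hölder, then every point is a $\beta$-point for a suitable $M$.

### 2.2 Relating a Query to the Design

Let $L=\log n$ and $D=\lceil4L\rceil$, and let $\mathcal B_n$ be the set of powers of two in $[1/n,1]$.

**Definition 4.** The **effective mass** at $z$ is
$$\pi_h(z)=\inf\Big\{\int_{B(z,h)}\min(1,q^2)\,dP_X:\ q\text{ a polynomial},\ \deg q\le D,\ q(z)=1\Big\}.$$
We call $z$ **$\nu$-typical** if $\pi_h(z)\ge L^{-\nu}P_X(B(z,hL^2))$ for all $h\in\mathcal B_n$.

This is a truncated Christoffel function. Taking $q=1$ shows that $\pi_h(z)\le P_X(B(z,h))$.

**Definition 5.** The design is **regular** with constant $c_0>0$ if, for all $x\in S$ and $r\le1$,
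$$\mathrm{vol}(S\cap B(x,r))\ge c_0(2r)^d\qquad\text{and}\qquad P_X(B(x,r))\ge c_0P_X(B(x,2r)).$$
It has **strong density** [1] if, in addition, it has a density bounded above and away from zero on $S$.

Throughout, $K$ denotes a constant and $\Lambda$ a factor of the form $L^K$. Both may change from line to line. Statistical statements are for $n\ge n_0$. The constants $K$ and $n_0$ depend only on $d$ and on the parameters in the hypotheses. We do not optimize logarithms.

## 3. Overview of Results

### 3.1 Main Result: Locality

**Theorem 1 (Locality).** *Let $z\in\mathbb R^d$ and $R>0$, and let $I$ contain every $i$ with $|x_i-z|\le R$. Then*
$$|\hat f(z)-\hat f_I(z)|\le7\sqrt n\,W\exp\big\{-(R/2h)^{2/3}\big\}.$$

**Remark 1.** The bound is deterministic and does not involve the dimension. If $W$ is polynomial in $n$, then $R=O(h\log^{3/2}n)$ gives any polynomial accuracy. Applying the theorem twice compares any two data sets that agree near $z$, even if an adversary chose the remaining points.

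The rate of decay is sharp, already for ridge regression on the line.

**Proposition 2.** *Let $d=h=1$, let $n$ be large, and let $\log n\le R\le n^{1/4}$. There is a data set of at most $n$ points, with $\ell_i(t)=\frac12(y_i-t)^2$ and $|y_i|\le1$, such that for $I=\{i:|x_i|\le R\}$,*
$$|\hat f(0)-\hat f_I(0)|\ge\frac1{2n}\exp\big\{-2\pi R/\sqrt{\log n}\big\}.$$

Accuracy $n^{-2}$ therefore requires a radius of order $h\log^{3/2}n$. Taking $R=\log^{3/2}n$ shows that the exponent $2/3$ cannot be increased, even with a larger polynomial prefactor.

### 3.2 Oracle Rates

**Theorem 3 (Oracle Rates).** *Let $P_X$ be arbitrary. With probability at least $1-n^{-\log n}$, for all $h\in\mathcal B_n$ and all $\beta$-points $z$,*
$$\min\{1,|\hat f_h(z)-f^*(z)|^2\}\le\Lambda\,\frac{h^{2\beta}P_X(B(z,hL^2))+1/n}{\pi_h(z)}.$$
*In particular, if $z$ is also $\nu$-typical, then*
$$\min\{1,|\hat f_h(z)-f^*(z)|\}\le\Lambda\Big(h^\beta+\big(nP_X(B(z,h))\big)^{-1/2}\Big).\tag{1}$$

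Smoothness is required only at $z$. Section 4 shows that almost every point is eventually typical under any design, and that every point of $S$ is typical under a regular one.

For $Y\in\{\pm1\}$, let $\eta(x)=\mathbb E[Y\mid X=x]$. The excess misclassification risk under a test marginal $Q$ is $\mathcal E_Q(f)=\int|\eta|\,\mathbf 1\{\operatorname{sgn}f\ne\operatorname{sgn}\eta\}\,dQ$. We say that $Q$ has margin exponent $\alpha$ if $Q(0<|\eta|\le t)\le C_\alpha t^\alpha$ for all $t>0$. Bandwidths below are rounded to $\mathcal B_n$.

**Corollary 4.** *Suppose every point of $S$ is a $\beta$-point. In (i)–(iii), let $h=n^{-1/(2\beta+d)}$. In (iii) and (iv), let $Y\in\{\pm1\}$ and use the logistic or square loss.*

*(i) For every $P_X$ and $P_X$-almost every $z$, almost surely $|\hat f_h(z)-f^*(z)|\le\Lambda n^{-\beta/(2\beta+d)}$ for all large $n$.*

*(ii) Under strong density, $\sup_S|\hat f_h-f^*|\le\Lambda n^{-\beta/(2\beta+d)}$ with probability at least $1-n^{-\log n}$.*

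*(iii) If $P_X$ has strong density and margin exponent $\alpha$, then*
$$\mathbb E\,\mathcal E_{P_X}(\hat f_h)\le\Lambda n^{-\beta(1+\alpha)/(2\beta+d)}.$$

*(iv) Let $P_X$ be regular. Let $Q$ have margin exponent $\alpha$ and satisfy $\int P_X(B(z,r))^{-1}dQ(z)\le C_\gamma r^{-\gamma}$ for all $r\le1$, where $\gamma\ge1$. Then $h=n^{-1/(2\beta+\alpha\beta+\gamma)}$ gives*
$$\mathbb E\,\mathcal E_Q(\hat f_h)\le\Lambda n^{-\beta(1+\alpha)/(2\beta+\alpha\beta+\gamma)}.$$

**Remark 2.** The exponent in (ii) is Stone's minimax exponent [27]. The exponent in (iii) is minimax when $\alpha\beta\le d$ [1, Theorem 3.5], and it exceeds one when $(\alpha-1)\beta>d$. The condition on $Q$ in (iv) is that of [22]. The rate there is the one proved for dyadic trees with $\beta\le1$ in [13], and the machine attains it without importance weights.

### 3.3 Adaptive Rates

We next choose the bandwidth at each query by intersecting confidence intervals [14], with widths based on local counts as in [13]. Let $\bar f_h$ be $\hat f_h$ clipped to $[-L,L]$. Let $N_h(z)$ be the number of $X_i$ in $B(z,h)$, and put $\hat\sigma_h=(1+N_h(z))^{-1/2}$.

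For a threshold $\tau$, go through $h\in\mathcal B_n$ in increasing order and intersect the closed intervals $\bar f_h(z)\pm2\tau\hat\sigma_h$. Let $\tilde f(z)$ be the midpoint of the last nonempty intersection.

**Theorem 5 (Adaptive Rates).** *There is $K$ such that the following holds for $\tau\ge L^K$. With probability at least $1-n^{-\log n}$, every $\nu$-typical $\beta$-point satisfies*
$$|\tilde f(z)-f^*(z)|\le\Lambda\tau\min_{h\in\mathcal B_n}\Big(h^\beta+\big(nP_X(B(z,h))\big)^{-1/2}\Big).$$

The choice $\tau=e^{(\log L)^2}$ uses no knowledge of the problem. If $P_X(B(z,r))\ge r^{d(z)}$ for small $r$, where $d(z)\ge1$, it gives the rate $n^{-\beta/(2\beta+d(z))+o(1)}$.

### 3.4 Training and Prediction Time

We count real arithmetic operations, including floors, square roots, exponentials, and evaluations of $\ell_i$ and of a subgradient.

**Theorem 6.** *Suppose that $\ell_i(t)\le G(1+t^2)$ with $G\ge1$. Let $0<\epsilon<1$ and $\mathcal L=\log(9nG/\epsilon)$. For any points and any bandwidth, $n\mathcal L^{O(d)}$ operations suffice to build a data structure that returns $\hat f(z)$ within $\epsilon$, for any $z\in\mathbb R^d$, in $\mathcal L^{O(d)}$ operations.*

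When $\mathcal L$ is polylogarithmic in $n$, training takes time $n\,\mathrm{polylog}(n)$ for fixed $d$, and $n^{1+o(1)}$ for $d=o(\log n/\log\log n)$. The hardness result of [2] begins at $d=\omega(\log n)$. The proof is in Appendix C.

## 4. Relation to Ball Masses

A ball can carry much mass and still say little about the value of a polynomial at its centre. For example, $\pi_h(z)=0$ if $P_X$ lives on a hyperplane that misses $z$. The next result, proved in Appendix A, shows that such points are rare.

**Proposition 7.**

*(a) If the design is regular, there is $\nu=\nu(d,c_0)$ such that every $z\in S$ is $\nu$-typical.*

*(b) There is $\nu=\nu(d)$ such that, for every $P_X$, $P_X$-almost every $z$ is $\nu$-typical for all large $n$.*

Part (a) allows densities that vanish, such as $|x|^b$ on the cube. Part (b) includes manifolds, fractals and mixtures of components of different dimensions.

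## 5. Analysis Details

### 5.1 Main Tools

The first lemma holds for any positive semidefinite kernel $k$.

**Lemma 8.** *A function $f$ equals $\hat f_I$ if and only if $f=\sum_{i\in I}a_ik(\cdot,x_i)$ with $-a_i\in\partial\ell_i(f(x_i))$. In that case $\sum_i|a_i|+\|f\|^2\le W$.*

*Proof.* The objective is a sum of continuous convex functions, so the first claim is the subdifferential sum rule. The subgradient inequality and $\ell_i\ge0$ give $\ell_i(t)\ge-a_it+a_if(x_i)$. Choose $t=\pm1$ so that $-a_it=|a_i|$. Now sum over $i$ and use $\sum_ia_if(x_i)=\|f\|^2$. ∎

For $u=\sum_i\mu_ik_1(\cdot,x_i)$, positive definiteness gives $u(0)^2\le\sum_i\mu_iu(x_i)$. The next lemma says that this nearly survives the insertion of a decaying weight.

**Lemma 9.** *Let $0<s\le1$, and let $\theta$ be uniform on a finite symmetric set of vectors of norm $s$. Put $w(x)=1/\mathbb Ee^{\theta\cdot x}$. Then every $u=\sum_i\mu_ik_1(\cdot,x_i)$ satisfies*
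$$u(0)^2\le3\max\{0,J\}+8e^{-2/s^2}\|\mu\|_1^2,\qquad\text{where }J=\sum_iw(x_i)\mu_iu(x_i).$$

*Proof.* We have $w(0)=1$, and $w\le1$ by symmetry and Jensen's inequality. Let $v_\theta(x)=w(x)e^{\theta\cdot x/2}$, so that $\mathbb Ev_\theta(x)^2=w(x)$. Let $\xi\sim N(0,I_d)$ be independent of $\theta$. Integrating first over $\xi$,
$$e^{s^2/8}\,\mathbb E\big[v_\theta(x)v_\theta(y)e^{\mathrm i\xi\cdot(x-y+\theta/2)}\big]=w(x)w(y)k_1(x,y)\,\mathbb Ee^{\theta\cdot y}=w(x)k_1(x,y).\tag{2}$$

Put $F=\sum_j\mu_jv_\theta(x_j)e^{\mathrm i\xi\cdot x_j}$. Sum (2) against $\mu$ in both variables and take real parts. Separately, set $x=0$ and sum in $y$. This gives
$$J=e^{s^2/8}\,\mathbb E\big[\cos(\xi\cdot\theta/2)|F|^2\big],\qquad u(0)=e^{s^2/8}\,\mathbb E\big[e^{\mathrm i\xi\cdot\theta/2}\bar F\big].$$

Let $\Omega=\{|\xi\cdot\theta|>2\pi/3\}$, so that $\cos(\xi\cdot\theta/2)\ge\frac12-\frac32\mathbf 1_\Omega$. Given $\theta$, the variable $\xi\cdot\theta$ is $N(0,s^2)$, so $\Omega$ has conditional probability at most $2e^{-2/s^2}$. By Cauchy–Schwarz,
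$$|F|^2\le\|\mu\|_1\sum_j|\mu_j|v_\theta(x_j)^2.$$
The right side does not depend on $\xi$ and has mean at most $\|\mu\|_1^2$. Hence
$$e^{-s^2/8}J\ge\tfrac12\mathbb E|F|^2-3e^{-2/s^2}\|\mu\|_1^2.$$
Finally $u(0)^2\le e^{s^2/4}\mathbb E|F|^2$. The lemma follows since $2e^{1/8}\le3$ and $6e^{1/4}\le8$. ∎

### 5.2 Proofs of the Main Results

#### 5.2.1 Locality

*Proof of Theorem 1.* Translate and rescale so that $z=0$ and $h=1$, and assume $I\ne[n]$. Let $a$ and $a'$ be the coefficients of $\hat f$ and $\hat f_I$ from Lemma 8, with $a'_i=0$ outside $I$. Put $\mu=a-a'$ and $u=\hat f-\hat f_I$. Then $\sup|u|\le\|\mu\|_1\le2W$. This settles the case $R<2$, since $2\le7/e$.

For $R\ge2$, let $s=(2/R)^{1/3}$, so that $sR=2/s^2=2(R/2)^{2/3}$. Apply Lemma 9 with the set $\{\pm sx_i/|x_i|:i\notin I\}$, which has at most $2n$ elements. There are two kinds of terms in $J$.

- If $i\in I$, monotonicity of $\partial\ell_i$ gives $\mu_iu(x_i)\le0$.
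- If $i\notin I$, then $\mu_i=a_i$ and $w(x_i)\le2ne^{-s|x_i|}\le2ne^{-sR}$.

Therefore $J\le2ne^{-sR}\cdot W\cdot2W$, and
$$u(0)^2\le(12n+32)W^2e^{-2(R/2)^{2/3}}\le49nW^2e^{-2(R/2)^{2/3}}.\qquad∎$$

#### 5.2.2 Oracle Rates

We replace $\hat f_h$ by a machine trained near the query. On that small region, the possible fits have polylogarithmic entropy.

**Lemma 10.** *Let $\mathcal F$ be the set of finite sums $\sum_ia_ik_h(\cdot,x_i)$ with $\sum_i|a_i|\le n^2$. Each $f\in\mathcal F$ is within $1/n$, on $B(z,h)$, of its degree-$D$ Taylor polynomial at $z$. On $B(z,hL^2)$, the class $\mathcal F$ has a sup-norm $2/n$-cover of size $e^\Lambda$.*

*Proof.* The entire function $y\mapsto f(z+hy)$ is bounded by $n^2e^{4d}$ on the complex polydisc of radius $e$. By Cauchy's estimate, its homogeneous part of degree $j$ is at most $n^2e^{4d-j}$ on $[-1,1]^d$. Summing over $j>D$ gives the first claim.

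The Taylor coefficients are at most $n^3$, and there are at most $(D+1)^d$ of them. Rounding them to multiples of $n^{-2}$ adds an error of at most $1/n$. Do this on each of $(L^2+1)^d$ cubes of radius $h$ covering $B(z,hL^2)$. ∎

We work on two events. The first is $\max_i\Gamma_i\le L^3$, which fails with probability at most $2ne^{-L^3/\kappa}$. By convexity it implies $W\le n^2$.

The second concerns the sets $E=\{x\in B:q(x)^2>t\}$, where $B$ is a cube, $\deg q\le D$ and $t\in\mathbb R$. These sets include all cubes and have VC dimension at most $\Lambda$. Let $N(E)$ count the $X_i$ in $E$. The relative Vapnik–Chervonenkis inequalities [4, Theorem 5.1] give, with probability at least $1-e^{-2L^2}$,
$$nP_X(E)\le2N(E)+\Lambda\quad\text{and}\quad N(E)\le2nP_X(E)+\Lambda\qquad\text{for all such }E.\tag{3}$$

*Proof of Theorem 3.* Fix $h\in\mathcal B_n$ and put $b=(M+1)(hL^2)^\beta$. If $b>1/(3\kappa)$, then $h^{2\beta}\ge1/\Lambda$ and the claim is trivial. Assume $b\le1/(3\kappa)$.

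Fix a dyadic cube $A$ of side $h$ containing a $\beta$-point $z_0$. Let $\tilde A$ be the set of points within $\ell_\infty$ distance $hL^2/2$ of $A$. For every $z\in A$ we have $B(z,h)\subset\tilde A\subset B(z,hL^2)$. Let $I=\{i:X_i\in\tilde A\}$ and $N=|I|$. Theorem 1 gives
$$\sup_A|\hat f_h-\hat f_I|\le7n^{5/2}e^{-(L^2/4)^{2/3}}\le1/n.\tag{4}$$

*Step 1: a comparison function.* Use the coordinates $y=(x-z_0)/h$. Gaussian convolution is a linear bijection of the polynomials of degree less than $\beta$, because it is triangular with nonzero diagonal. Hence
$$T_{z_0}(hy)=\int k_1(y,y')g(y')\,dy'$$
for a polynomial $g$ with $|g(y')|\le K(1+|y'|)^\beta$.

Let $f_0$ be the same integral restricted to $\|y'\|_\infty\le2L^2$. Its norm is at most the integral of $|g|$ over that cube, so $\|f_0\|\le\Lambda$. For $\|y\|_\infty\le L^2$, the omitted part is at most $e^{-L^4/4}\le h^\beta$. Thus $|f_0-f^*|\le b$ on $\tilde A\cap[0,1]^d$.

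*Step 2: the error at the sample points.* For $i\in I$, define
$$G_i(t)=\ell_i(f_0(X_i)+t)-\ell_i(f_0(X_i))\ \text{ for }|t|\le1,\qquad G_i(t)=|t|\,G_i(\operatorname{sgn}t)\ \text{ for }|t|>1.$$
By convexity, $G_i(t)$ is at most the true increment of the loss for every $t$. The function $\ell_i$ is convex with values in $[0,\Gamma_i]$ on $[-M-3,M+3]$, so it is $\Gamma_i$-Lipschitz on $[-M-2,M+2]$. Hence $G_i$ is $\Gamma_i$-Lipschitz on $\mathbb R$.

Let $v_i=\hat f_I(X_i)-f_0(X_i)$. We have $\|v\|_\infty^2\le2\|\hat f_I\|^2+2\|f_0\|^2$. Comparing the objective at $\hat f_I$ and at $f_0$ therefore gives
$$\sum_{i\in I}G_i(v_i)+\tfrac14\|v\|_\infty^2\le\|f_0\|^2\le\Lambda.\tag{5}$$

Condition on $X_1,\dots,X_n$, and let $\bar G_i$ be the conditional mean of $G_i$. Put $e_i=f_0(X_i)-f^*(X_i)$. For $|t|\le1$, Definition 2 gives
$$\bar G_i(t)\ge(t+e_i)^2/\kappa-\kappa e_i^2\ge t^2/(2\kappa)-2\kappa b^2.$$
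In particular $\bar G_i(\pm1)\ge1/(4\kappa)$. With $\psi(t)=\min(t^2,|t|)$, it follows that
$$\bar G_i(t)\ge\psi(t)/(4\kappa)-2\kappa b^2\qquad\text{for all }t.\tag{6}$$

For a fixed vector $u$, the variables $G_i(u_i)$ are independent and bounded in absolute value by $\Gamma_i|u_i|$. By Bernstein's inequality for sub-exponential variables [28, Theorem 2.8.2], for $t\ge1$,
$$\Big|\sum_{i\in I}(G_i-\bar G_i)(u_i)\Big|\le Kt\|u\|_2$$
with probability at least $1-2e^{-t}$.

Apply this to $u_i=f(X_i)-f_0(X_i)$ for each $f$ in the cover of Lemma 10, with $t$ equal to $2L^2$ plus the logarithm of the size of the cover. One such $u$ satisfies $\|u-v\|_\infty\le2/n$, and both $G_i$ and $\bar G_i$ are $L^3$-Lipschitz. So, outside a further event of probability $2e^{-2L^2}$,
$$\Big|\sum_{i\in I}(G_i-\bar G_i)(v_i)\Big|\le\Lambda(1+\|v\|_2).$$

Let $\Psi=\sum_i\psi(v_i)$. Combining the last display with (5) and (6),
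$$\frac{\Psi}{4\kappa}+\frac14\|v\|_\infty^2\le2\kappa Nb^2+\Lambda(1+\|v\|_2).$$
Since $\|v\|_2^2\le\Psi(1+\|v\|_\infty)$, two applications of the arithmetic–geometric mean inequality give
$$\Lambda\|v\|_2\le\frac\Psi{8\kappa}+2\kappa\Lambda^2(1+\|v\|_\infty)\le\frac\Psi{8\kappa}+\frac14\|v\|_\infty^2+2\kappa\Lambda^2+4\kappa^2\Lambda^4.$$
We conclude that
$$\Psi\le\Lambda(1+Nh^{2\beta}).\tag{7}$$

*Step 3: the error at the query.* Let $z$ be any $\beta$-point of $A$. Let $q$ be the degree-$D$ Taylor polynomial of $\hat f_I$ at $z$, minus $T_z(\cdot-z)$. Then $q(z)=\hat f_I(z)-f^*(z)$. By Lemma 10, $|q(X_i)|\le|v_i|+2b+1/n$ whenever $X_i\in B(z,h)$. Hence (7) gives
$$\sum_{X_i\in B(z,h)}\min\{1,q(X_i)^2\}\le\Lambda(1+Nh^{2\beta}).$$
Integrate the first inequality of (3) over $t\in(0,1)$, and use the second to bound $N$. This yields
$$n\int_{B(z,h)}\min(1,q^2)\,dP_X\le\Lambda\big(1+nh^{2\beta}P_X(B(z,hL^2))\big).$$
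If $q(z)\ne0$, then $\min(1,q^2)\ge\min\{1,q(z)^2\}\min\{1,q^2/q(z)^2\}$. The left side is therefore at least $n\pi_h(z)\min\{1,q(z)^2\}$. Together with (4), this is the claimed bound.

There are at most $2Ln^d$ pairs $(h,A)$, so the total failure probability is at most $e^{-L^2}$. ∎

*Proof of Corollary 4.* For $P_X$-almost every $z$ we have $\liminf_{r\to0}r^{-d}P_X(B(z,r))>0$ [9, Lemma 2.2]. Part (i) now follows from (1), Proposition 7(b) and the Borel–Cantelli lemma. Part (ii) follows from (1) and Proposition 7(a).

In (iii) and (iv), $\eta$ equals $\tanh(f^*/2)$ or $f^*$. A wrong sign at $z$ therefore forces $|\eta(z)|\le\min\{1,|\hat f_h(z)-f^*(z)|\}$. A sup-norm error $\epsilon$ thus gives excess risk at most $C_\alpha\epsilon^{1+\alpha}$, which proves (iii).

For (iv), the condition on $Q$ implies $Q(S)=1$. We treat bias and variance separately, as in [13]. Let $V(z)=1/(nP_X(B(z,h)))$ and $t=2\Lambda h^\beta$, with $\Lambda$ from (1). At a misclassified point with $|\eta|>t$, inequality (1) gives $|\eta|\le2\Lambda V^{1/2}$, and so $|\eta|\le\eta^2/t\le4\Lambda^2V/t$. Hence
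$$\mathcal E_Q(\hat f_h)\le C_\alpha t^{1+\alpha}+4\Lambda^2C_\gamma h^{-\gamma}/(nt).$$
The stated $h$ balances the two terms. ∎

#### 5.2.3 Adaptive Rates

*Proof of Theorem 5.* Work on the event of Theorem 3, which includes (3). By (3), $1+N_h(z)$ and $1+nP_X(B(z,h))$ agree up to a factor $\Lambda$. Thus (1) gives
$$|\bar f_h(z)-f^*(z)|\le\tau(h^\beta+\hat\sigma_h)\qquad\text{for all }h\in\mathcal B_n.$$
Typicality gives $P_X(B(z,2h))\le\Lambda P_X(B(z,h))$, and hence $\hat\sigma_h\le\Lambda\hat\sigma_{2h}$. It suffices to bound the error by $\Lambda\tau(h^\beta+\hat\sigma_h)$ for every $h$.

Suppose first that $h_0^\beta>\hat\sigma_{h_0}$ at the smallest bandwidth $h_0$. Since $\tilde f(z)$ lies in the first interval, the error is at most $4\tau h_0^\beta$, which is enough.

Otherwise, let $h_*$ be the largest bandwidth with $h_*^\beta\le\hat\sigma_{h_*}$. All intervals up to $h_*$ contain $f^*(z)$. So $\tilde f(z)$ lies in the interval for $h_*$, and the error is at most $4\tau\hat\sigma_{h_*}$. For $h\le h_*$ we have $\hat\sigma_{h_*}\le\hat\sigma_h$. For $h\ge2h_*$ we have $\hat\sigma_{h_*}\le\Lambda\hat\sigma_{2h_*}\le\Lambda(2h_*)^\beta\le\Lambda h^\beta$. ∎

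## Appendix A. Properties of the Effective Mass

We use the Remez inequality of [5]. If $V\subset\mathbb R^d$ is a convex body, $E\subset V$ is measurable and $q$ is a real polynomial of degree at most $j$, then
$$\sup_V|q|\le\big(4d\,\mathrm{vol}(V)/\mathrm{vol}(E)\big)^j\sup_E|q|.$$
By Bernstein's growth lemma, a univariate polynomial of degree $j$ is at most $3^j$ times larger on the unit disc than on $[-1,1]$. Let $M_q(x,r)$ be the maximum of $|q|$ on the complex polydisc of radius $r$ about $x$. Apply Bernstein's lemma in each coordinate. For a regular design, $x\in S$ and $r\le1$, we obtain
$$M_q(x,r)\le\omega^j\max_{S\cap B(x,r)}|q|,\qquad\omega=4d\,3^d/c_0.\tag{8}$$
The next lemma removes the exponential factor by shrinking the polydisc. It is a standard propagation-of-smallness argument.

**Lemma 11.** *Let the design be regular, $x\in S$, $r_0\le1$ and $\deg q\le D$. Then $M_q(x,r_0/\Lambda)\le K\max_{S\cap B(x,r_0)}|q|$.*

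*Proof.* Normalize the maximum on the right to one, and put $g(r)=\max\{0,\log M_q(x,r)\}$. By (8), $g(r_0)\le D\log\omega$.

Let $e\omega r\le r_0$. By Cauchy's estimate, $q$ differs from its degree-$j$ Taylor polynomial at $x$ by at most $(e\omega)^{-j}M_q(x,e\omega r)$ on the polydisc of radius $r$. Applying (8) to that Taylor polynomial gives
$$M_q(x,r)\le\omega^j+2e^{-j}M_q(x,e\omega r).$$
Take $j=\lceil g(e\omega r)/(1+\log\omega)\rceil$. Then
$$g(r)\le\vartheta\,g(e\omega r)+\log(\omega+2),\qquad\vartheta=\frac{\log\omega}{1+\log\omega}<1.$$
After $m=\lceil\log D/\log(1/\vartheta)\rceil$ iterations we have $g(r_0(e\omega)^{-m})\le K$, and $(e\omega)^m\le\Lambda$. ∎

*Proof of Proposition 7(a).* Let $z\in S$, $\deg q\le D$ and $q(z)=1$. Put $m(t)=\max_{S\cap B(z,th)}|q|\ge1$. The maximum principle on complex lines gives $M_q(z,h)\le2^DM_q(z,h/2)$. With (8), this yields $m(1)\le(2\omega)^Dm(1/2)$.

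Divide $[1/2,1]$ into $D$ equal intervals. One of them, say $[t,t']$, has $m(t')\le2\omega m(t)$. Let $x$ attain $m(t)$, and apply Lemma 11 at $x$ with $r_0=h/(2D)$. We get $M_q(x,h/\Lambda)\le K|q(x)|$.

By the Schwarz lemma, after enlarging $\Lambda$, we have $|q|\ge|q(x)|/2\ge1/2$ on $B(x,h/\Lambda)\subset B(z,h)$. Using the doubling condition $O(\log L)$ times,
$$\int_{B(z,h)}\min(1,q^2)\,dP_X\ge\tfrac14P_X(B(x,h/\Lambda))\ge\frac{P_X(B(x,2hL^2))}{\Lambda}\ge\frac{P_X(B(z,hL^2))}{\Lambda}.\qquad∎$$

*Proof of Proposition 7(b).* Fix $h\in\mathcal B_n$ and $\delta\in(0,1)$. Let $p=\binom{D+d}{d}$ and $m=\lceil4p/\delta\rceil$. Partition $[0,1]^d$ into dyadic cubes of side $h$. For a cube $A$ of positive mass, draw $Z_0,\dots,Z_m$ independently from $P_A=P_X(\cdot\mid A)$.

Call $i$ *exceptional* if $|q(Z_i)|>p\max_{j\ne i}|q(Z_j)|$ for some $q$ of degree at most $D$. Among the evaluation functionals at the $Z_j$, choose a basis of their span with maximal volume. By Cramer's rule, every other one is a combination of this basis with coefficients in $[-1,1]$. So at most $p$ indices are exceptional. By symmetry, index $0$ is exceptional with probability at most $\delta/4$.

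By Markov's inequality, outside a set of $z$ of $P_A$-measure at most $\delta/2$, this probability is at most $1/2$ given $Z_0=z$. For such $z$, and any $q$ with $q(z)=1$,
$$\tfrac12\le\mathbb P\Big(\max_{j\ge1}|q(Z_j)|\ge1/p\Big)\le mP_A(|q|\ge1/p).$$
Since $A\subset B(z,h)$, it follows that $\pi_h(z)\ge P_X(A)/(2mp^2)$.

Let $A(z)$ be the cube containing $z$, and let $A^+$ be the $hL^2$-neighbourhood of $A$. Then
$$\int\frac{P_X(B(z,hL^2))}{P_X(A(z))}\,dP_X(z)\le\sum_AP_X(A^+)\le(2L^2+3)^d.$$
Markov's inequality now shows that $\pi_h(z)\ge\delta^2P_X(B(z,hL^2))/\Lambda$ outside a set of mass $\delta$.

Apply this with $n=2^j$ and $\delta=j^{-3}$ to each of the $j+1$ bandwidths. By monotonicity in $D$ and $L$, the conclusion extends to all $n\in(2^{j-1},2^j]$. The excluded masses $(j+1)j^{-3}$ are summable, so the Borel–Cantelli lemma completes the proof. ∎

## Appendix B. Sharpness of the Radius

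*Proof of Proposition 2.* We construct slowly decaying coefficients whose labels almost vanish near the origin. Let $\delta=n^{-1/2}$, and take the points $x_j=j\delta$ with $|x_j|\le2R$. There are fewer than $n$ of them.

Let $\zeta$ be the root of $\zeta^2=\log(2\pi n)+2\pi\mathrm i$ in the first quadrant. Its imaginary part is $b=\pi/\operatorname{Re}\zeta\le\pi/\sqrt{\log n}$. Poisson summation gives
$$\sum_{l\in\mathbb Z}e^{-(l\delta)^2/2}e^{\mathrm i\zeta l\delta}=\sqrt{2\pi n}\sum_{m\in\mathbb Z}e^{-(\zeta+2\pi m\sqrt n)^2/2}=-1+O(e^{-n}).\tag{9}$$

Define
$$Z=ne^{2bR},\qquad a_j=Z^{-1}\operatorname{Re}e^{\mathrm i\zeta x_j},\qquad f=\sum_ja_jk_1(\cdot,x_j),\qquad y_j=a_j+f(x_j).$$
Then $|a_j|\le1/n$ and $|y_j|\le1$. By Lemma 8, $f=\hat f$.

If $|x_j|\le R$, the sum defining $f(x_j)$ contains every offset with $|l\delta|\le R$. So (9) gives
$$Z|y_j|\le Ke^{bR}\big(e^{-n}+\sqrt n\,e^{-R^2/4}\big)\le n^{-2}.$$
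In particular, $|\hat f(0)|=|y_0-a_0|\ge(1-n^{-2})/Z$.

The coefficients of $\hat f_I$ are $(\mathrm{Id}+\mathbf K_I)^{-1}y_I$, where $\mathbf K_I$ is the Gram matrix. Hence $|\hat f_I(0)|\le\sqrt n\,\|y_I\|_2\le1/(nZ)$. The two predictions therefore differ by at least $1/(2Z)$. ∎

## Appendix C. The Training Algorithm

*Proof of Theorem 6.* Rescale so that $h=1$, and replace $W$ by its upper bound $2nG$. Let $R=2\log^{3/2}(21\sqrt nW/\epsilon)=O(\mathcal L^{3/2})$. Partition $\mathbb R^d$ into cubes of side $R$. For each cube $A$, let $I$ index the points in $A$ and in its neighbouring cubes. Each point is used $3^d$ times, and the nonempty sets $I$ are found by sorting. By Theorem 1, $|\hat f-\hat f_I|\le\epsilon/3$ on $A$. If $I$ is empty, then $\hat f_I=0$.

*Reduction to few features.* Centre $A$ at the origin, so that all relevant points have norm at most $\rho=\frac32\sqrt d\,R$. Let $m=\lceil2e\rho^2\rceil$, and truncate the Taylor expansion of the kernel:
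$$k'(x,x')=e^{-|x|^2/2-|x'|^2/2}\sum_{j\le m}\frac{(x\cdot x')^j}{j!}.$$
On the relevant region,
$$|k_1-k'|\le\sum_{j>m}(e\rho^2/j)^j\le\delta:=2^{-m}\le(\epsilon/9W)^2.$$
Moreover, $k'$ has an explicit feature map $\varphi$ made of weighted monomials, with $|\varphi|\le1$. Its dimension is $p=\binom{m+d}d\le(e+em/d)^d=\mathcal L^{O(d)}$.

Let $f'$ be the machine trained on $I$ with kernel $k'$. Let $a$ and $a'$ be the coefficients of $\hat f_I$ and $f'$, let $\mathbf K$ and $\mathbf K'$ be the Gram matrices, and put $\mu=a-a'$. Monotonicity of the subdifferentials gives $\mu^\top(\mathbf Ka-\mathbf K'a')\le0$. With Lemma 8, this implies
$$\mu^\top\mathbf K\mu\le|\mu^\top(\mathbf K-\mathbf K')a'|\le2W^2\delta.$$
Hence, on $A$, we have $|\hat f_I-f'|\le(\mu^\top\mathbf K\mu)^{1/2}+W\delta\le\epsilon/3$.

*Solving the small problem.* We have $f'=\theta^*\cdot\varphi$, where $\theta^*$ minimizes the 1-strongly convex function
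$$\Phi(\theta)=\tfrac12|\theta|^2+\sum_{i\in I}\ell_i(\theta\cdot\varphi(x_i)).$$
By Lemma 8, $\theta^*$ lies in the ball $|\theta|^2\le W$, and $0\le\Phi\le2W^2$ on that ball. After $t$ iterations on this ball, the ellipsoid method has error at most $4W^2e^{-t/(2p^2)}$ [6, Theorem 2.4]. So $O(p^2\mathcal L)$ iterations give error at most $\epsilon^2/18$, and strong convexity then gives $|\theta-\theta^*|\le\epsilon/3$.

Each iteration costs $O(p|I|+p^2)$. Summing over the cubes gives a training time of $n\mathcal L^{O(d)}$. To answer a query $z$, look up its cube and return $\theta\cdot\varphi(z)$, or zero if no model is stored there. The three errors add up to at most $\epsilon$. ∎
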